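# On unbiased estimation of the squared $L_2$-norm and exact squaring of random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown function $f$ on $[0,1]^p$ lies in a known Hölder ball of order $s$ and is bounded below by a known positive constant. We observe independent copies of a Poisson field with intensity $f$, or of a Wiener field with drift $f$. We study the random number $T$ of copies needed to estimate $\int f^2$ without bias, or to produce a field of the same kind with $f^2$ in place of $f$. For bounded unbiased estimators, the optimal order of $\mathsf E\min(T,n)$ is $n^{p/(4s+p)}$ in both models. The Poisson field can be squared for every $s>0$, and the critical moment exponent of $T$ is $s/(2s+p)$. The Wiener field can be squared if and only if $s>p/2$, and the critical exponent is then $1-p/(2s)$.

*2020 Mathematics Subject Classification:* 62L12, 62G05, 62M40, 65C10.

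*Key words and phrases:* Poisson random field, Wiener random field, quadratic functional, sequential unbiased estimation, Bernoulli factory.

**Introduction.** Różański (1995) estimates $\int f^2$ by integrating a kernel estimator of $f$ against a fresh copy of the observed field. The product has mean close to $f^2(z)\,dz$, so the estimator is asymptotically unbiased. We ask what it costs to make this exact. Can the bias be removed after finitely many copies? Can one even produce a genuine Poisson field with intensity $f^2$, or a Wiener field with drift $f^2$?

Assume that $f$ lies in a known Hölder ball of order $s$ and has a known positive lower bound. The *critical exponent* of a task is the supremum of those $\rho$ for which it can be performed with $\sup_f\mathsf E_fT^\rho<\infty$. We find the following values.

| Task | Poisson field | Wiener field |
|---|---|---|
| Bounded unbiased estimation of $\int f^2$ | $4s/(4s+p)$ | $4s/(4s+p)$ |
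| Squaring the field | $s/(2s+p)$ | $1-p/(2s)$ if $s>p/2$; impossible otherwise |

All these exponents are below one, however smooth $f$ is.

For samples of fixed size from a density, negative results on unbiasedness appear in Bickel and Lehmann (1969). The minimax rate for $\int f^2$ is $n^{-\min(1/2,\,4s/(4s+p))}$; see Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996). McLeish (2011) and Rhee and Glynn (2015) remove bias by randomizing the level of approximation. Jacob and Thiery (2015) and Koskela et al. (2025) study restrictions on the range of such estimators.

The closest theory is that of Bernoulli factories (Keane and O'Brien (1994)). There, analytic functions of a coin's bias can be simulated with exponential tails (Nacu and Peres (2005)), and polynomial tails correspond to finite smoothness of the function (Holtz, Nazarov and Peres (2011)). Our map is quadratic, and the heavy tails come from the infinite dimension of the parameter. Li and Liu (2026) reproduce one experiment from another by sequential sampling over a discrete set of states. Lou, Bresler and Pananjady (2025) give approximate nonlinear transformations of a scalar Gaussian mean. We know of no earlier determination of the exponents above.

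## 1. The squared intensity of a Poisson random field

Let $I=[0,1]^p$, $s>0$ and $r=\lceil s\rceil-1$. Let $\|f\|_{C^s}$ be the largest among the uniform norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. Fix $0<a<L$ and put
$$\Sigma=\{f:\ \min f\ge a,\ \|f\|_{C^s}\le L\}.$$
Call $f$ *interior* if both inequalities are strict. In this section $N_1,N_2,\dots$ are independent Poisson fields on $I$ with intensity $f\in\Sigma$. Constants $C$ may change from line to line. In the constructions they do not depend on $f$.

**DEFINITION 1.1.** Let $\mathcal F_n$ be generated by the first $n$ copies and an independent randomization. A *procedure* consists of a stopping time $T$, finite $\mathsf P_f$-a.s. for every $f\in\Sigma$, and an $\mathcal F_T$-measurable output. It is an *unbiased estimator* of $\theta(f)$ if the output has mean $\theta(f)$ for all $f\in\Sigma$. It *squares the field* if, for all $f\in\Sigma$, the output is a Poisson field with intensity $f^2$.

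Likelihood ratios on $\mathcal F_T$ are the stopped likelihood ratios. Subroutines always read fresh copies. Suppose that a subroutine with sample size $T_1$ is called $\nu$ times, where $\nu$ is a stopping time. Wald's identity gives
$$\mathsf E\phi(T)\le\mathsf E\nu\;\mathsf E\phi(T_1)\qquad\text{for }\phi(t)=t\wedge n\ \text{ or }\ \phi(t)=t^\rho,\ 0<\rho\le1.\tag{1.1}$$

We use Theorem 1 of Huber (2016). *For $A>1$ and $0<\delta<1$, a coin with probability $A\pi$ can be made from coins with unknown probability $\pi\le(1-\delta)/A$, using at most $9.5A/\delta$ tosses on average.*

Consider now a repeatable experiment which returns a value with probability $\pi\le1/(2A)$ and otherwise fails. We can *amplify* it, that is, multiply its defective law by $A$, with at most $20A$ repetitions on average. To do so, toss an $A\pi$-coin and, on heads, repeat the experiment until it succeeds. If $A\le1$, simply run it once with probability $A$.

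**LEMMA 1.1.** *Let $q>1$ and $0<\rho<1-1/q$. Let $V$ be a random vector of unknown law in a finite-dimensional normed space, with $\mathsf E\|V\|^q\le1$. From a random number $\nu$ of independent copies of $V$ one can obtain $Z$ with $\mathsf EZ=\mathsf EV$, $\|Z\|\le C$ and $\mathsf E\nu^\rho\le C$, where $C$ depends only on $q$ and $\rho$.*

**Proof.** Put $E_0=\{\|V\|\le1\}$, $E_k=\{2^{k-1}<\|V\|\le2^k\}$ for $k\ge1$, and $A_k=2^{(k-1)q-1}$. Then $\mathsf P(E_k)\le1/(2A_k)$. Amplify by $A_k$ the experiment which returns $V$ on $E_k$. Let $Z_k$ be the result, with $Z_k=0$ on failure, so that $\mathsf EZ_k=A_k\mathsf E[V;E_k]$.

Let $w_k=2^k/A_k$ and $w=\sum w_k$. Choose $k$ with probability $w_k/w$ and return $Z=w2^{-k}Z_k$. Then $\mathsf EZ=\mathsf EV$, $\|Z\|\le w$, and $\mathsf E\nu^\rho\le w^{-1}\sum w_k(20A_k)^\rho<\infty$. ∎

We write $\|V\|_{(q)}=(\mathsf E_f|V|^q)^{1/q}$, with the essential supremum for $q=\infty$.

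**LEMMA 1.2.** *Let $0<\gamma<1$, $\beta>0$ and $n_j\asymp2^{j\beta}$. Let $V_j$, $j\ge0$, be statistics of $O(n_j)$ copies with $\sup_\Sigma\|V_j\|_{(q)}\le C_qn_j^{-\gamma}$ for all finite $q$. Suppose that $\theta=\sum_j\mathsf E_fV_j$ has a positive lower bound on $\Sigma$. Then, for some integer $B$, a coin with probability $\theta/B$ can be tossed with $\sup_\Sigma\mathsf E_f(T\wedge n)\le Cn^{1-\gamma}$.*

**Proof.** Fix $\rho\in(\gamma,1)$. Lemma 1.1 gives unbiased estimators $Z_j$ of $\mathsf EV_j$, bounded by $w_j=Cn_j^{-\gamma}$, with $\mathsf ET^\rho\le Cn_j^\rho$. Enlarge $C$ so that $B=\sum w_j$ is an integer exceeding $\sup\theta$. Choose $j$ with probability $w_j/B$ and return $BZ_j/w_j$. This estimator of $\theta$ is unbiased and bounded by $B$, and
$$\mathsf E(T\wedge n)\le C\sum_jn_j^{-\gamma}\min(n,\,n^{1-\rho}n_j^\rho)\le Cn^{1-\gamma}.$$
It yields a coin with probability $(1-\theta/B)/2$. Double this probability by Huber's theorem, exchange heads and tails, and apply (1.1). ∎

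Let $S_j$ be the space of functions which are polynomials of degree at most $r$ on each dyadic cube of side $2^{-j}$. Let $P_j$ be the orthogonal projection onto $S_j$, and let $D_j=P_j-P_{j-1}$ with $P_{-1}=0$. Their kernels are $O(2^{jp})$, and they vanish unless both arguments lie in one dyadic cube of side $2^{1-j}$. By Taylor's formula,
$$\|f-P_jf\|_\infty+\|D_jf\|_\infty\le C2^{-js}.\tag{1.2}$$

For the lower bounds fix $\psi\in C_c^\infty((0,1)^p)$ with $0\le\psi\le1$ and $\int\psi>1/2$. Divide $I$ into $m=k^p$ equal cubes $Q$, and let $\psi_Q$ be $\psi$ transported to $Q$. Put
$$\varepsilon=\varepsilon_0k^{-s},\qquad g_\sigma=\varepsilon\sum_Q\sigma_Q\psi_Q,\qquad\sigma_Q=\pm1.\tag{1.3}$$
If $f$ is interior and $\varepsilon_0$ is small, then all the functions $f+g_\sigma$ and $f(1-\varepsilon\psi_Q)$ belong to $\Sigma$.

**THEOREM 1.1.** *Let $\gamma=4s/(4s+p)$ and $q'=q/(q-1)$, with $q'=1$ for $q=\infty$. The following holds for unbiased estimators $Z$ of $\int_If^2$ on $\Sigma$.*

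(i) *There is one with values in $\{0,B\}$, for a constant $B$, such that $\sup_\Sigma\mathsf E_f(T\wedge n)\le Cn^{1-\gamma}$.*

(ii) *If $1<q<1+4s/p$, there is one with $\sup_\Sigma\|Z\|_{(q)}<\infty$ and $\sup_\Sigma\mathsf E_fT<\infty$.*

(iii) *If $1+4s/p<q\le\infty$ and $\sup_\Sigma\|Z\|_{(q)}<\infty$, then at every interior $f$,*
$$\liminf_{n\to\infty}\frac{\mathsf E_f(T\wedge n)}{n^{1-\gamma q'}}>0,\qquad\text{and hence }\ \mathsf E_fT=\infty.$$

**Proof.** (i) Rosenthal's (1970) inequality states that, for independent centred variables $\zeta_i$ and $q\ge2$,
$$\mathsf E\Big|\sum\zeta_i\Big|^q\le C_q\Big(\sum\mathsf E\zeta_i^2\Big)^{q/2}+C_q\sum\mathsf E|\zeta_i|^q.$$
By infinite divisibility it implies, for the average $\bar N$ of $n$ copies,
$$\mathsf E\Big|\bar N(g)-\int gf\Big|^q\le C_q\big(n^{-q/2}\|g\|_2^q+n^{1-q}\|g\|_q^q\big).\tag{1.4}$$

Let $\bar N,\bar N'$ be independent averages of $n=n_j=\lceil2^{j(2s+p/2)}\rceil$ copies, and let $V_j=\int D_j\bar N\,D_j\bar N'$. Then $\sum_j\mathsf EV_j=\sum_j\|D_jf\|_2^2=\int f^2$. Write $d=2^{jp}$ and $\delta=4^{-js}\asymp n^{-\gamma}$, so that $\sqrt d/n\le\delta$.

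Split each factor of $V_j$ into its mean and its noise. The constant term is $O(\delta)$. By (1.2) and (1.4), the two linear terms have $q$-norm at most $C\sqrt{\delta/n}\le C\delta$. The range of $D_j$ has an orthonormal basis of functions of size $O(\sqrt d)$, each supported in one dyadic cube of side $2^{1-j}$, with boundedly many in each cube. So the quadratic term is a sum of $O(d)$ independent centred variables, and its $q$th absolute moment is at most
$$C(d/n^2)^{q/2}+Cd\,\big(n^{-q/2}+d^{q/2-1}n^{1-q}\big)^2\le C\delta^q.$$
Thus $\|V_j\|_{(q)}\le C_qn_j^{-\gamma}$, and Lemma 1.2 applies.

(ii) We use the single-term estimator of Rhee and Glynn (2015). Take $1<\rho<\gamma q'$, choose $j$ with probability $w_j$ proportional to $n_j^{-\rho}$, and return $V_j/w_j$. Both $\sum w_jn_j$ and $\sum w_j^{1-q}n_j^{-\gamma q}$ converge.

(iii) We combine the random signs of Ingster (1987) with Wald's identity, in the spirit of Wolfowitz (1947). Let $\bar{\mathsf P}$ be the average of $\mathsf P_{f+g_\sigma}$ over all $\sigma$. Its density with respect to $\mathsf P=\mathsf P_f$ on $\mathcal F_n$ is
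$$\Lambda_n=\prod_Q\tfrac12(\Lambda^+_{Q,n}+\Lambda^-_{Q,n}),$$
where $\Lambda^\pm_{Q,n}$ is the likelihood ratio for $f\pm\varepsilon\psi_Q$.

Put $\xi_{Q,n}=\frac12\log(\Lambda^+_{Q,n}/\Lambda^-_{Q,n})$ and $\eta_Q=\varepsilon^2\int\psi_Q^2/f$. The random walk $\xi_{Q,n}$ has steps
$$\int\operatorname{artanh}(\varepsilon\psi_Q/f)\,dN_i-\varepsilon\int\psi_Q.$$
The number $\eta=C\varepsilon^2/m$ bounds $\eta_Q$, the variance of a step, and the modulus of its mean.

The posterior mean of $\sigma_Q$ is $\tanh\xi_{Q,n}$. Therefore
$$\mathsf E\big[(\Lambda_{n+b}/\Lambda_n)^2\mid\mathcal F_n\big]=\prod_Q\big(\cosh b\eta_Q+\tanh^2\xi_{Q,n}\,\sinh b\eta_Q\big)\le e^x,$$
where $x=mb^2\eta^2/2+b\eta|\xi_n|^2$ and $|\xi_n|$ is the Euclidean norm in $\mathbb R^m$.

Let $M=\lceil\sqrt m/\varepsilon^2\rceil$ and $\tau=T\wedge M$. Divide time into blocks $(n,n+b]$ with $n\in\{0,1,2,4,\dots\}$ and $b=n\vee1$. We have $(1-\prod z_i)^+\le\sum(1-z_i)^+$ for $z_i\ge0$, and $\min(1,\sqrt{e^x-1})\le\sqrt{2x}$. Optional stopping within each block gives
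$$\mathsf E(1-\Lambda_\tau)^+\le\mathsf E\sum_{\text{blocks}:\,n<\tau}\big(\sqrt m\,b\eta+\sqrt{2b\eta}\,|\xi_n|\big)\le2\sqrt m\,\eta\,\mathsf E\tau+C\sqrt\eta\;\mathsf E\Big[\sqrt\tau\max_{n\le\tau}|\xi_n|\Big].$$
By Doob's inequality, Wald's identity and $\eta M\le C$,
$$\mathsf E\max_{n\le\tau}|\xi_n|^2\le8m\eta\,\mathsf E\tau+2m\eta^2\,\mathsf E\tau^2\le Cm\eta\,\mathsf E\tau.$$
The Cauchy–Schwarz inequality now bounds the total variation distance $v$ between $\bar{\mathsf P}$ and $\mathsf P$ on $\mathcal F_T$:
$$v=\mathsf E(1-\Lambda_T)^+\le\mathsf P(T>M)+C\sqrt m\,\eta\,\mathsf E\tau\le C\,\mathsf E(T\wedge M)/M.$$

On the other hand, unbiasedness and Hölder's inequality give
$$\varepsilon^2\int\psi^2=\bar{\mathsf E}Z-\mathsf EZ\le\int|Z|\,d|\bar{\mathsf P}-\mathsf P|\le Cv^{1/q'}.$$
Since $\varepsilon^2\asymp M^{-\gamma}$, the assertion holds along the sequence $M=M(k)$. Consecutive terms of this sequence have bounded ratio, so it holds in general. ∎

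**Remark 1.1.** For $q=2$, parts (ii) and (iii) meet at the Bickel–Ritov threshold $s=p/4$. For bounded estimators there is no such threshold. The order in (i) cannot be improved at any interior $f$, even a constant one. We leave the case $q=1+4s/p$ open.

**THEOREM 1.2.** *Let $s>0$ and $\gamma=s/(2s+p)$. Some procedure squares the Poisson field on $\Sigma$ with $\sup_\Sigma\mathsf P_f(T\ge n)\le Cn^{-\gamma}$. Every procedure which squares it on $\Sigma$ has $\mathsf E_fT^\rho=\infty$ for all $\rho>\gamma$ and all interior $f$.*

**Proof.** For $z\in I$ let $V_j=D_j\bar N(z)$, computed from $n_j=\lceil2^{j(2s+p)}\rceil$ copies. By (1.2) and (1.4), $\|V_j\|_{(q)}\le C_q2^{-js}$. Lemma 1.2 gives coins with probability $f(z)/B$, measurably in $z$ and with constants independent of $z$.

Superpose $B$ copies of the field, and retain each point $z$ according to an independent coin of this kind. This thinning (Lewis and Shedler (1979)) produces a Poisson field with intensity $f^2$. At most $BL$ coins are tossed on average. Hence $\mathsf E(T\wedge n)\le Cn^{1-\gamma}$, which implies the tail bound.

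Conversely, let a procedure with output $\Pi$ square the field. Suppose that $\mathsf E_fT^\rho<\infty$ for an interior $f$. We may assume $\gamma<\rho\le1/2$. The likelihood ratio for $f(1-\varepsilon\psi_Q)$ is
$$\Lambda_{Q,n}=\exp\Big(n\varepsilon\int f\psi_Q\Big)\prod_z(1-\varepsilon\psi_Q(z)),$$
where $z$ runs over the points of the first $n$ copies. Put $H=\max_Q(1-\Lambda_{Q,T})^+$. Comparing the means of $\Pi(Q)$ under the two intensities, we get, as $k\to\infty$,
$$\mathsf E[\Pi(I)H]\ge\sum_Q\int f^2(2\varepsilon\psi_Q-\varepsilon^2\psi_Q^2)=\Big(2\int\psi+o(1)\Big)\,\varepsilon\,\mathsf E\Pi(I).\tag{1.5}$$

Let $K_n$ be the largest number of points that the first $n$ copies place in one cube. Then $H\le\varepsilon K_T$, and almost surely $K_T\le1$ for all large $k$. It suffices to show that $H/\varepsilon$ is bounded in $L_u$ for some $u>1$. Indeed, $\Pi(I)$ has all moments, so $\Pi(I)H/\varepsilon$ is then uniformly integrable. Thus $\limsup\mathsf E[\Pi(I)H]/\varepsilon\le\mathsf E\Pi(I)$, which contradicts (1.5).

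Take $1<u\le2$ with $u\gamma<\rho$. For $l\ge2$,
$$\mathsf P(K_{\lfloor\sqrt m\rfloor}\ge l)\le m(L/\sqrt m)^l/l!\le L^l/l!.$$
This controls $H/\varepsilon$ on $\{T\le\sqrt m\}$.

Now let $M=m/\varepsilon^2$, so that $\varepsilon\asymp M^{-\gamma}$. Up to an additive constant, $-\log\Lambda_{Q,n}$ is a Poisson integral with integrand in $[0,2\varepsilon]$. Its mean and variance are at most $Cn/M$. Apply Bernstein's inequality and a union bound over $Q$ and $n\le M$. Outside an event of probability at most $\varepsilon^2$ we obtain
$$H\le C\log m\,\big(\varepsilon+\min(1,\sqrt{T/M})\big).$$
Since always $H\le1$,
$$\mathsf E[(H/\varepsilon)^u;\,T>\sqrt m]\le1+C(\log m)^u\big(m^{-\rho/2}+M^{u\gamma-\rho}\big)\,\mathsf ET^\rho,$$
and this is bounded. ∎

**Remark 1.2.** Squaring doubles a small relative change of the intensity. A procedure which has seen at most one point in a cube can pass such a change on, but cannot double it. We do not decide whether the moment of order exactly $\gamma$ can be finite.

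## 2. The square of a signal observed in space-time white noise

**DEFINITION 2.1.** Let $W$ be a Wiener field on $I$. In this section we observe independent copies $X_1,X_2,\dots$ of
$$X(dz)=f(z)\,dz+W(dz),\qquad f\in\Sigma.$$
A procedure *squares the field* if, for every $f\in\Sigma$, its output $Y$ has the law of $f^2(z)\,dz+W(dz)$. We write $X(g)=\int g\,dX$.

**THEOREM 2.1.** *All three assertions of Theorem 1.1 hold in this model.*

**Proof.** Inequality (1.4) holds without its last term, and observations in disjoint cubes are still independent. In part (iii), $\eta_Q=\varepsilon^2\int\psi_Q^2$, and the steps of $\xi_{Q,n}$ are $\varepsilon W_i(\psi_Q)$. The rest of the proof is unchanged. ∎

Any fixed bounded linear operator on $L_2(I)$ can be applied to the drift using a fixed number of copies, whatever the smoothness (see Step 3 below). Squaring is different.

**THEOREM 2.2.** *If $s\le p/2$, no procedure squares the Wiener field on $\Sigma$. If $s>p/2$, every procedure which does so has $\mathsf E_fT^{1-p/(2s)}=\infty$ for all interior $f$, with at most one exception.*

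**Proof.** Let a procedure square the field. Take an interior $f$ and $g=g_\sigma$ from (1.3). Under $\mathsf P_f$, the field $W'=Y-f^2dz$ is a Wiener field. The likelihood ratio of $Y$ is the conditional expectation of that of the observations, so
$$\mathsf E_f\Big[\exp\Big(\pm\sum_{i\le T}W_i(g)-\tfrac12T\|g\|_2^2\Big)\,\Big|\,Y\Big]=\exp\Big(W'(g^2\pm2fg)-\tfrac12\|g^2\pm2fg\|_2^2\Big).$$
Put $\Delta_f=\sum_{i\le T}W_i(g)-2W'(fg)$. Then
$$\mathsf E_f\big[e^{-T\|g\|_2^2/2}\cosh\Delta_f\mid Y\big]\le e^{W'(g^2)}.$$
There are finitely many $\sigma$, so this remains true when $\sigma$ is a function of $Y$. The function $g^2$ does not depend on $\sigma$, and $|g|\le\varepsilon$. Taking expectations and using $\cosh x\ge1+x^2/2$, we get
$$\tfrac12\mathsf E_f\big[\Delta_f^2\,e^{-T\varepsilon^2/2}\big]\le\varepsilon^4+\mathsf E_f\min(1,T\varepsilon^2).\tag{2.1}$$

Let $f_0\ne f_1$ be interior, and choose $\sigma_Q=\operatorname{sign}Y((f_1-f_0)\psi_Q)$. Expressing the noises through the observations gives
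$$\Delta_{f_0}-\Delta_{f_1}=2\varepsilon\sum_Q|Y((f_1-f_0)\psi_Q)|+O((1+T)\varepsilon).$$
Under $\mathsf P_{f_0}$ the summands are moduli of independent normal variables. Hence, in probability as $k\to\infty$,
$$\frac{\Delta_{f_0}-\Delta_{f_1}}{\varepsilon\sqrt m}\to2\sqrt{2/\pi}\,\|\psi\|_2\int|f_1-f_0|>0.$$

The measures $\mathsf P_{f_0}$ and $\mathsf P_{f_1}$ are equivalent on $\mathcal F_T$, so their minimum is a nonzero measure. Integrate $(\Delta_{f_0}^2+\Delta_{f_1}^2)e^{-T\varepsilon^2/2}$ against this minimum. By Fatou's lemma and (2.1), for large $k$,
$$\varepsilon^2m\le C\sum_{i=0,1}\mathsf E_{f_i}\min(1,T\varepsilon^2).$$
The right side tends to zero, while $\varepsilon^2m=\varepsilon_0^2k^{p-2s}$. Thus $s>p/2$.

Put $\gamma=1-p/(2s)$, so that $\varepsilon^2m\asymp\varepsilon^{2\gamma}$. If both moments $\mathsf E_{f_i}T^\gamma$ were finite, the right side would be $o(\varepsilon^{2\gamma})$ by dominated convergence, a contradiction. ∎

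**THEOREM 2.3.** *If $s>p/2$ and $0<\rho<1-p/(2s)$, some procedure squares the Wiener field on $\Sigma$ with $\sup_\Sigma\mathsf E_fT^\rho<\infty$.*

**Proof.** Let $\mu$ be the law of $W$. The required law has $\mu$-density proportional to $e^{y(f^2)}$. We write this function as a sum of nonnegative terms that can be sampled. First-order dependence on the fine scales of $f$ will be produced by passing the observations to the output, so that only second-order terms have to be estimated.

Fix $\gamma$ with $\rho<\gamma<1-p/(2s)$. Put $n_j=\lceil4^{js}\rceil$ and $\alpha_j=2^{j(p/2-s)}$. The numbers $\alpha_j^2n_j^\gamma$ decay at a geometric rate, and
$$\sum_{i\ge j}\alpha_i^2n_i^\gamma\le C\alpha_j^2n_j^\gamma.\tag{2.2}$$

Define $S_j'$ as $S_j$, but with degree at most $2r$. The norm of $y$ as a functional on $S'_j$ has a $\chi$-distribution with $O(2^{jp})$ degrees of freedom. For a suitable constant $\kappa$, the inequality
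$$|y(g)|\le\kappa2^{jp/2}\|g\|_2\qquad\text{for all }g\in S_j'\tag{2.3}$$
therefore fails with $\mu$-probability at most $\exp(-2^{jp-1})$.

Let $J_0\ge1$ be a constant chosen in Step 4. Let $G_J$ be the set of $y$ for which $J$ is the least integer $\ge J_0$ such that (2.3) holds for all $j\ge J$. These sets partition almost all paths.

In Steps 1–4 we fix $J$ and consider functions of $(f,y)\in\Sigma\times G_J$. All levels are at least $J$, and constants depend on neither $J$ nor $J_0$. Integrals such as $y(f^2)$ are defined as limits with $P_if$ in place of $f$. These limits exist by (1.2) and (2.3), and agree a.e. with the Wiener integrals.

*Step 1. Estimable functions.* Define
$$|u|_j=\inf\ B\,\sup_{f,y}\mathsf E_f\big(1+(T/n_j)^\gamma\big),$$
where the infimum is over unbiased estimators of $u(f,y)$ which take $y$ as an input and are bounded by $B$. Choosing a summand at random, with probability proportional to its bound, shows that $|\cdot|_j$ is countably subadditive. Multiplying independent estimators shows that it is submultiplicative. Power series can thus be estimated as in a Banach algebra. Also, $|u|_i\le|u|_j\le(n_i/n_j)^\gamma|u|_i$ for $i\ge j$.

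If $|u|_j<b$, we may run an estimator only with probability $B/b$ and rescale it. This yields coins with probabilities $(b\pm u)/(2b)$ and $\mathsf ET^\gamma\le n_j^\gamma$. It also yields a coin with probability $e^{u-b}$ and $\mathsf ET^\gamma\le2bn_j^\gamma$. For the latter, toss a Poisson$(2b)$ number of $(b-u)/(2b)$-coins and require that none shows heads (cf. Beskos, Papaspiliopoulos and Roberts (2006)).

For $\varphi\in S_j$ with $\|\varphi\|_\infty\le1$ and $i\ge j$, we claim that
$$\begin{gathered}|y(\varphi D_if)|_i\le C\alpha_i,\qquad |y((P_if)^2-(P_{i-1}f)^2)|_i\le C\alpha_i,\\ |y((D_if)^2)|_i\le C\alpha_i^2,\qquad|y((P_if)^2)|_i\le C2^{ip/2},\end{gathered}\tag{2.4}$$
and
$$\big|\,\|\varphi(f-P_jf)\|_2^2\,\big|_j\le C\alpha_j^2.\tag{2.5}$$

To prove (2.4), replace each factor $f$ by an independent average of $n_i$ copies. In the second expression, first factor the difference as $D_if\cdot(P_i+P_{i-1})f$. The resulting statistics are Gaussian polynomials of degree at most two, so their moment norms are all comparable. By Lemma 1.1 it suffices to bound their $L_2$-norms.

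The first bound follows at once from (2.3). For the others, let $\eta\in S_i'$ represent $y$ on $S_i'$, and let $U,U'\in\{P_i,P_{i-1},D_i\}$. The operator $g\mapsto U(\eta\,U'g)$ has Hilbert–Schmidt norm at most $C2^{ip/2}\|\eta\|_2\le C2^{ip}$. Hence
$$\|y(U\bar X\cdot U'\bar X')\|_{(2)}\le C\big(2^{ip/2}\|Uf\|_\infty\|U'f\|_\infty+\alpha_i\|Uf\|_\infty+\alpha_i\|U'f\|_\infty+\alpha_i^2\big),$$
which gives (2.4).

For (2.5), put $Rg=\varphi(g-P_jg)$, so that $\|R\|\le1$. Let $D_j'$ project onto $S_j'$, and let $D_i'$ project onto $S_i'\ominus S_{i-1}'$ for $i>j$. Then $\|D_i'Rf\|_2\le C2^{-is}$, because $\varphi(P_{i-1}f-P_jf)\in S'_{i-1}$ for $i>j$. The statistic $\langle D_i'R\bar X,D_i'R\bar X'\rangle$ has mean $\|D_i'Rf\|_2^2$ and $L_2$-norm at most $C(4^{-is}+2^{ip/2}/n_i)\le C\alpha_i^2$. Sum over $i\ge j$ and use (2.2).

*Step 2. Samplers.* A *sampler* for $u(f,y)\ge0$ with *weight* $w$ is a procedure which returns $y\in G_J$ with defective $\mu$-density $u(f,\cdot)/w$, and otherwise fails. Its *price* is $w\sup_f\mathsf E_fT^\gamma$.

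A countable sum is sampled by choosing a term with probability proportional to its weight. The weights then add, and the prices at most add. A weight can be increased without changing the price. If $|v|_j<1$, then $1+v$ has a sampler with weight $2$ and price at most $2n_j^\gamma$: draw $y$ from $\mu$ and, if $y\in G_J$, accept it with probability $(1+v)/2$.

*Step 3. Linear terms.* A *linear term of level $j$* is a function $\ell=\beta x$, where
$$|\beta|_j<1,\qquad x=y(h),\qquad h=\varphi(f-P_jf)/\alpha_j,\qquad\varphi\in S_j,\quad\|\varphi\|_\infty\le1.$$
Such terms are uniformly bounded. *We claim that, for a constant $K$, each function $K+\ell$ has a sampler with weight $C$ and price at most $Cn_j^\gamma$.*

Let $0<t\le1$. Choose a sign at random, and apply $A=\pm tR/\alpha_j$ to the average of $n_j$ copies. Since $\|A\|^2\le n_j$, we can add independent Gaussian noise with covariance $\mathrm{Id}-AA^*/n_j$, working with coordinates in an orthonormal basis. The result $y$ has density $\exp(\pm tx-t^2\|h\|_2^2/2)$. If $y\in G_J$, accept it with probability
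$$\tfrac12(1\pm\beta)\exp(t^2\|h\|_2^2/2-b).$$
By (2.5) and Step 1, this is possible with a constant $b$. We have obtained a sampler for $\cosh tx+\beta\sinh tx$ with weight $2e^b$ and price at most $Cn_j^\gamma$.

Put $F(z)=t^{-1}[\cosh tz-1+\beta(\sinh tz-tz)]$. Then
$$t^{-1}+\ell=t^{-1}(\cosh tx+\beta\sinh tx)-F(x).$$
Let $d_i=y(\varphi D_if)/\alpha_j$ and $x_i=d_{j+1}+\dots+d_i$, with $x_j=0$. Telescoping the sequence $F(x_i)+F'(x_i)(x-x_i)$ gives
$$F(x)=\sum_{i>j}\Big\{\big[F(x_i)-F(x_{i-1})-F'(x_{i-1})d_i\big]+\big[F'(x_i)-F'(x_{i-1})\big](x-x_i)\Big\}.$$
By (2.4), $|d_i|_i\le C\alpha_i/\alpha_j$ and $|x_i|_i\le C$. Expanding in powers of $d_i$, we see that the two square brackets have $|\cdot|_i$-norms at most $Ct(\alpha_i/\alpha_j)^2$ and $Ct\alpha_i/\alpha_j$. Moreover, $x-x_i=y(\varphi(f-P_if))/\alpha_j$. Therefore
$$-F(x)=\sum_{i>j}\theta_i(v_i+\ell_i),\qquad\theta_i=C_1t(\alpha_i/\alpha_j)^2,$$
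where $|v_i|_i<1$, $\ell_i$ is a linear term of level $i$, and $C_1$ does not depend on $t$.

By (2.2) we can fix $t$ so that $\sum_{i>j}\theta_in_i^\gamma\le n_j^\gamma/2$ for all $j$. The sum $\theta=\sum_{i>j}\theta_i\le1/2$ does not depend on $j$. With $K=(t^{-1}+\theta)/(1-\theta)$ we have
$$K+\ell=t^{-1}(\cosh tx+\beta\sinh tx)+\sum_{i>j}\theta_i(1+v_i)+\sum_{i>j}\theta_i(K+\ell_i).$$
The first two parts have samplers of total weight at most $C$ and total price at most $Cn_j^\gamma$. Apply the same identity to every $K+\ell_i$, and iterate. After $l$ rounds the remainder is uniformly $O(2^{-l})$. The samplers added in round $l$ have total weight $O(2^{-l})$ and total price $O(2^{-l}n_j^\gamma)$. Summing them proves the claim. The same explicit operations are used for every $\varphi$, so the sampler depends measurably on $\varphi$.

*Step 4. Expansion of the density.* Now put $x_i=y((P_if)^2-(P_Jf)^2)$, $d_i=x_i-x_{i-1}$ and $x=\lim x_i$. Define
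$$\Phi_i=e^{x_i}\big(1+2y(P_if\cdot(f-P_if))\big).$$
Then $\Phi_i\to e^x$, and for $i>J$,
$$\begin{aligned}\Phi_i-\Phi_{i-1}={}&e^{x_{i-1}}\big(e^{d_i}-1-d_i+y((D_if)^2)\big)\\&+2(e^{x_i}-e^{x_{i-1}})\,y(P_if\cdot(f-P_if))+2e^{x_{i-1}}\,y(D_if\cdot(f-P_if)).\end{aligned}$$
By (2.4), the first term has $|\cdot|_i$-norm at most $C\alpha_i^2$. Also, $|e^{x_i}-e^{x_{i-1}}|_i\le C\alpha_i$ and $|e^{x_{i-1}}|_i\le C$.

The multipliers $P_if$ and $D_if$ are unknown. Estimate them from $n_i$ copies. The uniform norm of the error has $q$-norm at most $C_q\sqrt i\,\alpha_i$, since it is controlled by a maximum of $O(2^{ip})$ Gaussian variables. Lemma 1.1, applied in $(S_i,\|\cdot\|_\infty)$, gives random $\varphi,\varphi'$ in the unit ball of this space such that
$$P_if=C\,\mathsf E_f\varphi,\qquad D_if=C\sqrt i\,\alpha_i\,\mathsf E_f\varphi',\qquad\mathsf E_fT^\gamma\le Cn_i^\gamma.$$
Consequently, with $b_J=C\alpha_J$ and $b_i=C\sqrt i\,\alpha_i^2$ for $i>J$,
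$$e^x=\Big(1-(1+2K)\sum_{i\ge J}b_i\Big)+\sum_{i\ge J}b_i\big[(1+v_i)+(K+\bar\ell_i)+(K+\bar\ell_i')\big].$$
Here $|v_i|_i<1$, while $\bar\ell_i$ and $\bar\ell'_i$ are averages over $\varphi$ and $\varphi'$ of linear terms of level $i$. To sample $K+\bar\ell_i$ or $K+\bar\ell_i'$, first draw the multiplier and then use Step 3. This has weight $C$ and price at most $Cn_i^\gamma$.

Choose $J_0$ so that the constant term is nonnegative for every $J\ge J_0$. That term is sampled without observations. Hence $e^x$ has a sampler with weight $C$ and price at most $Cn_J^\gamma$.

Finally, accept its output with probability $\exp(y((P_Jf)^2)-b)$, where $b=C2^{Jp/2}$ comes from (2.4). We obtain a sampler for $e^{y(f^2)}$ on $G_J$. Both its weight and its moment $\sup_f\mathsf E_fT^\gamma$ are at most $\exp(C2^{Jp/2})$.

*Step 5. Summation over $J$.* By the Cauchy–Schwarz inequality, for suitable constants $C,c>0$,
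$$\int_{G_J}e^{y(f^2)}\,d\mu\le e^{L^4}\mu(G_J)^{1/2}\le w_J/2,\qquad w_J=C\exp(-c2^{Jp}).$$
We can therefore amplify the sampler of Step 4 until its weight is $w_J$. By (1.1) it then has $\mathsf E_fT^\gamma\le w_J^{-1}\exp(C2^{Jp/2})$.

Choose $J$ with probability $w_J/w$, where $w=\sum w_J$. This gives a sampler for $e^{y(f^2)}$ on the whole path space. By Jensen's inequality,
$$\mathsf E_fT^\rho\le C\sum_Jw_J^{1-\rho/\gamma}\exp(C2^{Jp/2})<\infty.$$
The sampler succeeds with probability at least $1/w$. Repeat it until it does, and apply (1.1). ∎

**Remark 2.1.** The two models have the same exponent for unbiased measurement of the energy $\int f^2$, but different exponents for squaring. The Poisson field is the cheaper one to square when $s<p/\sqrt2$, and the Wiener field when $s>p/\sqrt2$.
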